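# A Sampling Threshold for Multitask Learning with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abernethy, Bartlett and Rakhlin predict on $K$ interleaved tasks by drawing a pool of $m$ out of $N$ experts with a Metropolis chain, and they asked for a sampler with provably fast convergence. We determine, up to a constant factor, when their distribution can be sampled, provided that $K$ and $N$ are polynomial in $m$ and $K\ge m^{1+\delta}$ for a fixed $\delta>0$. Suppose that the weights within a task differ by a factor of at most $B$, and put $D=(B-1)^2/B$. If $DK\le c\,m^2/\ln m$, their chain mixes in polynomial time for all weights and from every start. If $DK\ge C\,m^2/\ln m$, it can need $\exp(m^{\Omega(1)})$ steps, and no polynomial-time sampler exists unless NP = RP. For short tasks, enlarging the pool moves their forecaster to the tractable side and gives a polynomial-time version of their loss bound.

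## 1 Introduction

In prediction with expert advice, a forecaster combines the predictions of $N$ experts and tries to lose little more than the best of them [2]. Abernethy, Bartlett and Rakhlin [1] studied a version in which every round belongs to one of $K$ tasks. The forecaster competes with the best *pool* of $m$ experts, where each task is served by its best member of the pool. Exponential weighting attains a complexity term of order $K\ln m+m\ln(N/m)$, but its prediction is as hard to compute as a permanent.

For tasks that interleave arbitrarily, they proposed to estimate the prediction by sampling pools with a Markov chain. Their Theorem 4 bounds the loss on the assumption that the chain has mixed, and their experiments showed rapid mixing on small matrices. They asked whether techniques like those for approximating the permanent [3] could give provably fast convergence.

Koolen, Adamskiy and Warmuth [4] later found a different efficient forecaster, with complexity term $m\ln(N/m)+K\ln m+\Theta(K)$; see also [5]. It avoids the sampling problem. We know of no mixing bound for the chain of [1].

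With unrestricted weights, sampling a pool contains the hitting set problem, so the question is where the difficulty begins. We answer it in terms of the largest ratio $B$ between two weights of one task. For polynomially bounded $N$ and $K\ge m^{1+\delta}$, the boundary is
$$\frac{(B-1)^2}{B}\,K\;\asymp\;\frac{m^2}{\ln m},$$
with constants depending on $\delta$. Below it, the unmodified chain mixes in polynomial time (Theorem 1). Above it, the chain is slow in the worst case, and so is every other sampler unless NP = RP (Theorem 2). The distribution in question is also the posterior of an equal-weight mixture with $m$ components after $K$ observations. For a fixed bound on the likelihood ratios, the critical number of components is therefore of order $\sqrt{K\ln K}$.

The closest mixing results concern Ising models with negative eigenvalues. Koehler, Lee and Risteski [6] sample in time exponential in the total size of these eigenvalues, and prove hardness for one very large eigenvalue. Mikulincer and Sohn [7] prove rapid mixing with one negative outlier. Guo, Spielman and Zhang [8] bound the spectral gap through the top eigenvalue of the entrywise hyperbolic tangent of the interaction matrix. For diffusions, Wang [9] treats many particles with a convex mean-field energy. These results do not cover our distribution. Its logarithm is not quadratic, its interaction has high rank and large norm, and conditioning on part of the pool can make the remaining experts interact strongly.

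Section 2 defines the chain. In Section 3 we prove rapid mixing by a reduction to the hypercube, and in Section 4 we construct the matching hard instances. Section 5 returns to prediction. Two analytic lemmas are proved in the appendix.

## 2 Formal Setting

On round $t\le T$ the forecaster learns a task $\kappa(t)\in[K]$ and the experts' predictions $f^t_i\in[0,1]$, and then makes its own prediction. The loss takes values in $[0,1]$ and is convex in the prediction. Let $L_{k,i}$ be the loss so far of expert $i$ on task $k$, and let $w_{k,i}=e^{-\eta L_{k,i}}$. A *pool* is a set $S\subset[N]$ of size $m<N$. Define
$$w_k(S)=\sum_{i\in S}w_{k,i},\qquad \omega(S)=\prod_{k=1}^K w_k(S),\qquad P(S)\propto\omega(S).$$

The *sampling forecaster* of [1] draws $S\sim P$, draws $i\in S$ with probability proportional to $w_{\kappa(t),i}$, and records $f_i^t$. It predicts the average of several independent records.

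### 2.1 The Swap Chain

Pools are drawn by repeating the following step, which is that of Algorithm 3 in [1].

> **Algorithm 1.** One step of the swap chain from $S$
> 1. Pick $j\in S$ and $i\notin S$ uniformly, and let $S'=S-j+i$.
> 2. Move to $S'$ with probability $\min\{1,\omega(S')/\omega(S)\}$. Otherwise stay at $S$.

For a distribution $\mu$ on the vertices of a graph, put
$$\mathcal E_\mu(f)=\sum_{\text{edges }\{x,y\}}\min\{\mu(x),\mu(y)\}\,(f(x)-f(y))^2 .$$
We use this notation both for the hypercube and for the graph of pools joined by swaps. The Dirichlet form of the swap chain is $\mathcal E_P/(m(N-m))$. Since the minimum is concave, a random distribution $\mu$ satisfies
$$\mathbb E\,\mathcal E_\mu(f)\le \mathcal E_{\mathbb E\mu}(f).\tag{1}$$

### 2.2 The Range of the Weights

Rescaling a row of $W=[w_{k,i}]$ does not change $P$. We therefore assume that $W\in[1,B]^{K\times N}$, and we write
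$$D=(B-1)^2/B .$$
If each task has at most $\tau$ rounds, we may take $B=e^{\eta\tau}$. Conversely, if $\eta\tau\ge\ln B$, every such matrix arises under the absolute loss: give task $k$ exactly $\tau$ rounds with outcome $0$ and advice $\ln(B/w_{k,i})/(\eta\tau)$.

Throughout, $\delta\in(0,1)$ is fixed and, without loss of generality, rational. Constants may depend on $\delta$, and $m$ is sufficiently large in terms of $\delta$.

## 3 A Reduction to the Hypercube

In this section we assume, for a small constant $c>0$, that
$$D\,\bigl(K+m\ln N+m^{1+\delta}\bigr)\le c\,m^2/\ln m.\tag{2}$$
In particular $D\le m^{1-\delta}$ and $B\le D+2\le m/2$.

Two independent pools span a hypercube of exchanges. We show that this cube usually has weak interactions, which rules out a bottleneck between two sets of constant probability. We then reach sets of small probability by reweighting the experts at random.

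### 3.1 Two Inequalities on the Cube

The following lemmas are proved in Appendix A. Norms are Euclidean.

**Lemma 1.** *There is an absolute constant $c_0>0$ with the following property. Let the columns of $A\in\mathbb R^{d\times n}$ have squared norm at most $\alpha\le c_0/\ln(2n)$, let $h\in\mathbb R^n$, and let $\mu(x)\propto\exp(-\frac12\|Ax\|^2+\langle h,x\rangle)$ on $\{\pm1\}^n$. Then $\operatorname{Cov}_\mu(Ax)\preceq(1+100\alpha)I$, and $\operatorname{Var}_\mu f\le2\mathcal E_\mu(f)$ for every $f$.*

**Lemma 2.** *There are constants $c_1,C_1>0$ with the following property. Let $n\le m$, and let $A\in\mathbb R^{K\times n}$ satisfy $|(Ax)_k|<1$ for all $k$ and all $x\in\{\pm1\}^n$. Suppose that its columns have squared norm at most $c_1/\ln m$ and its rows have squared norm at most $m^{-\delta}$. If $\mu(x)\propto\prod_k(1-(Ax)_k^2)$, then every $f:\{\pm1\}^n\to[0,1]$ satisfies*
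$$\operatorname{Var}_\mu f\le C_1\mathcal E_\mu(f)+0.01 .$$

### 3.2 Sets of Constant Probability

For $h\in\mathbb R^N$ let $P_h(S)\propto\omega(S)\exp(\sum_{i\in S}h_i)$. Define
$$g_i(S)=\sum_{k}\frac{w_{k,i}}{w_k(S)},\qquad \Lambda=\frac{4K}{m}+20\ln N .$$
Call $S$ *$H$-stable* if $g_i(S)\le\Lambda+4H$ for every $i\notin S$.

**Lemma 3.** *Let $\|h\|_\infty\le H$. Every pool $S$ that is not $H$-stable has a neighbor $S^+$ with $P_h(S^+)\ge N^{10}P_h(S)$. Such pools have total $P_h$-probability at most $N^{-8}$.*

*Proof.* Take $i\notin S$ with $g_i(S)>\Lambda+4H$. Since $\sum_{j\in S}g_j(S)=K$, some $j\in S$ has $g_j(S)\le K/m$. The numbers $a_k=w_{k,i}/w_k(S)$ and $b_k=w_{k,j}/w_k(S)$ are at most $B/m\le1/2$. Hence
$$\frac{\omega(S-j+i)}{\omega(S)}\ge\prod_k(1+a_k)(1-b_k)\ge e^{g_i(S)/2-2g_j(S)}\ge N^{10}e^{2H}.$$
The field $h$ costs a factor of at most $e^{2H}$. The second claim follows because a pool has at most $N^2$ neighbors. □

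The next proof exchanges parts of two independent samples. This device goes back to the duplicate variables of Percus [10] and the complementary matchings of Jerrum and Sinclair [11].

**Lemma 4.** *There is a constant $c_2>0$ such that $\mathcal E_{P_h}(1_{\mathcal F})\ge c_2$ whenever $\|h\|_\infty\le10\Lambda$ and $\mathcal F$ is a set of pools with $1/4\le P_h(\mathcal F)\le1/2$.*

*Proof.* Draw $S,S'$ independently from $P_h$, and match $S\setminus S'$ with $S'\setminus S$ uniformly at random. Let the *frame* $\Gamma$ consist of $S\cap S'$ and the set of unordered matched pairs. Label the pairs $\{i_j^+,i_j^-\}$, $j\le n$, by a rule depending only on $\Gamma$. For $x\in\{\pm1\}^n$ let
$$S_x=(S\cap S')\cup\{i_j^{x_j}:j\le n\}.$$
Then $(S,S')=(S_x,S_{-x})$ for a unique $x$, and $\Pr[\Gamma,x]=P_h(S_x)P_h(S_{-x})/n!$.

The quantities
$$s_k=\frac{w_k(S)+w_k(S')}2,\qquad A_{kj}=\frac{w_{k,i_j^+}-w_{k,i_j^-}}{2s_k}$$
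depend only on $\Gamma$, and $w_k(S_{\pm x})=s_k(1\pm(Ax)_k)>0$. The factor contributed by $h$ also depends only on $\Gamma$. So the law of $x$ given $\Gamma$ is
$$\mu_\Gamma(x)\propto\prod_k\bigl(1-(Ax)_k^2\bigr).$$

For $w,w'\in[1,B]$ we have both $|w-w'|\le B-1$ and $|w-w'|\le\frac{B-1}{B}(w+w')$. Since $s_k\ge m$,
$$A_{kj}^2\le\frac D{2m}\cdot\frac{w_{k,i_j^+}+w_{k,i_j^-}}{w_k(S)+w_k(S')}.\tag{3}$$
Summing over $j$ bounds each squared row norm by $D/(2m)\le m^{-\delta}$.

Suppose that $S$ and $S'$ are both $10\Lambda$-stable. One member of each pair lies outside $S$, and the other lies outside $S'$. Summing (3) over $k$ then bounds each squared column norm by $41D\Lambda/m$. By (2) this is at most $820c/\ln m$. For small $c$, Lemma 3 therefore shows that Lemma 2 applies to $\mu_\Gamma$ with probability at least $1-2N^{-8}$.

Let $f=1_{\mathcal F}$ and $f_\Gamma(x)=f(S_x)$. As $\mu_\Gamma$ is symmetric,
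$$\tfrac12\mathbb E\bigl[(f(S)-f(S'))^2\mid\Gamma\bigr]\le2\operatorname{Var}_{\mu_\Gamma}f_\Gamma.$$
It follows that
$$\tfrac3{16}\le\operatorname{Var}_{P_h}f\le 2C_1\,\mathbb E\,\mathcal E_{\mu_\Gamma}(f_\Gamma)+0.02+N^{-8}.$$

It remains to show that $\mathbb E\,\mathcal E_{\mu_\Gamma}(f_\Gamma)\le\mathcal E_{P_h}(f)$. Fix neighboring pools $X,Y$ with $P_h(X)\le P_h(Y)$. Every cube edge that represents this swap has an endpoint $(\Gamma,x)$ with $S_x=X$, and that endpoint determines the edge. The total coefficient of $(f(X)-f(Y))^2$ is thus at most $\Pr[S=X]=P_h(X)$. We may take $c_2=1/(20C_1)$. □

### 3.3 Sets of Small Probability

We now observe a random pool through noise, as in the localization schemes of Chen and Eldan [12], and stop when the given set has become likely. Stability bounds the number of observations needed, which keeps the resulting field within the range of Lemma 4.

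**Lemma 5.** *There is a constant $c_3>0$ such that $\mathcal E_P(1_{\mathcal F})\ge c_3P(\mathcal F)$ whenever $P(\mathcal F)\le1/2$.*

*Proof.* Let $\mathcal G$ be the set of $0$-stable pools. Split the pools $S\in\mathcal F\setminus\mathcal G$ according to whether $S^+$ lies outside or inside $\mathcal F$. Lemma 3 gives
$$P(\mathcal F\setminus\mathcal G)\le\mathcal E_P(1_{\mathcal F})+N^{-8}P(\mathcal F).\tag{4}$$

Draw $S^*\sim P$ and put $R=\lceil9\Lambda\rceil$. Observe each of its $N$ membership bits $R$ times, one observation at a time. Each observation is independently correct with probability $2/3$. The posterior is always of the form $P_h$ with $\|h\|_\infty\le R\ln2\le10\Lambda$.

Stop as soon as $P_h(\mathcal F)\ge1/4$, and call this a *success*. If this never happens, stop at the end. An observation at most doubles a posterior probability, so $P_h(\mathcal F)\le1/2$ upon success. The stopped posterior has mean $P$. By (1) and Lemma 4,
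$$\mathcal E_P(1_{\mathcal F})\ge c_2\Pr[\text{success}].\tag{5}$$

Condition on $S^*=S\in\mathcal G$, and let $P_h$ be the posterior after all $NR$ observations. If $|S'\setminus S|=d$, then
$$\frac{\omega(S')}{\omega(S)}\le\exp\Bigl(\sum_{i\in S'\setminus S}g_i(S)\Bigr)\le e^{d\Lambda}.$$
Each observation of one of the $2d$ differing bits multiplies the expected square root of the likelihood ratio by $\sqrt{8/9}$. Therefore
$$\mathbb E\sum_{S'\ne S}\sqrt{\frac{P_h(S')}{P_h(S)}}\le\sum_{d\ge1}\bigl(N^2e^{\Lambda/2}(8/9)^R\bigr)^d\le\sum_{d\ge1}N^{-8d}\le\frac12 .$$
With probability at least $1/2$ the sum on the left is at most $1$, and then $P_h(S)\ge1/2$. If $S\in\mathcal F$, success must have occurred. Thus $\Pr[\text{success}]\ge P(\mathcal F\cap\mathcal G)/2$. Combining this with (4) and (5) proves the lemma. □

**Theorem 1.** *For every $\delta\in(0,1)$ there are $c,C',m_0>0$ such that the following holds. If $m\ge m_0$ and (2) holds, then for every $W\in[1,B]^{K\times N}$, every starting pool and every $\epsilon\in(0,1)$, the swap chain is within total variation distance $\epsilon$ of $P$ after*
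$$C'm^2N^2\bigl(K\ln B+m\ln N+\ln(1/\epsilon)\bigr)$$
*steps.*

*Proof.* By Lemma 5 the conductance is at least $c_3/(mN)$. Cheeger's inequality [11] bounds the second eigenvalue by $1-c_3^2/(2m^2N^2)$.

The chain is not lazy, so we also bound its least eigenvalue. Consider the $m+1$ pools contained in a fixed set of $m+1$ experts. Any subfamily of them satisfies $\sum_{\{X,Y\}}(f(X)-f(Y))^2\le(m+1)\sum_Xf(X)^2$. Apply this to the subfamily where $P(X)>s$, integrate over $s>0$, and sum over all sets of $m+1$ experts. Each swap is counted once and each pool $N-m$ times, so
$$\mathcal E_P(f)\le(m+1)(N-m)\,\mathbb E_Pf^2.$$
Hence every eigenvalue is at least $-1/m$.

A reversible chain whose nontrivial eigenvalues have modulus at most $\lambda$ is within distance $\lambda^r/\min P$ after $r$ steps. Finally, $\min P\ge B^{-K}N^{-m}$. □

## 4 Hardness Results

We first show that pools can simulate distributions of the form
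$$\mu(x)\propto\exp\Bigl(-\frac\alpha Q\sum_{q=1}^Q\langle\xi^q,x\rangle^2\Bigr),\qquad x\in\{\pm1\}^n,\quad \xi^q\in[-1,1]^n.\tag{6}$$
We then encode an NP-complete problem in (6) with $\alpha$ of order $1/\ln n$. For a pool $S$, let $x(S)\in\{\pm1\}^n$ record which of the first $n$ experts belong to it.

**Lemma 6.** *Suppose that $Q\le n$, $2\le n\le m^{\delta/8}$ and $1/\ln m\le\alpha\le1$. Suppose also that $K\ge m^{1+\delta}$, $B\le m^{1-\delta/2}$ and $DK\ge1024\,\alpha m^2$. Given (6), one can construct in time polynomial in $m$, $K$ and the input length a matrix $W\in[1,B]^{K\times N}$, with $N=m+n^2$, such that every $E\subseteq\{\pm1\}^n$ satisfies*
$$\mu(E)/5\le P(x(S)\in E)\le5\mu(E)+e^{-n}.$$

*Proof.* Put $u=n^2$ and let $V$ be the first $2u$ experts. Only $m-u$ experts lie outside $V$, so every pool has $|S\cap V|=u+j$ for some $j\ge0$.

Extend $\xi^q$ by zeros to $V$, subtract its mean over $V$, and divide by two. This gives $\zeta^q\in[-1,1]^V$. When $j=0$,
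$$\sum_{i\in S\cap V}\zeta_i^q=\tfrac14\langle\xi^q,x(S)\rangle .$$
Let $s_j=m+\frac{B-1}2(u+j)$, so that $m\le s_0\le2m$, and let $a=(B-1)/(8s_0)$. Choose an integer $r\ge0$ with $0\le\alpha/(Qa^2)-r\le2$. We use two kinds of tasks.

- For each $q$ and each sign, $r$ tasks have weight $1+\frac{B-1}2(1\pm\zeta_i^q)$ on $i\in V$ and weight $1$ elsewhere. Their total number is
$$K_1=2Qr\le\frac{512\,\alpha m^2}{(B-1)^2}\le\frac K{2B}.$$
- The other $K-K_1\ge K/2$ tasks have weight $1$ on $V$ and weight $B$ elsewhere.

Put $\Omega_j=s_j^{K_1}\bigl(Bm-(B-1)(u+j)\bigr)^{K-K_1}$. Pairing opposite signs shows that $\omega(S)\le\Omega_j$. For $j=0$ it gives
$$\frac{\omega(S)}{\Omega_0}=\prod_q\bigl(1-a^2\langle\xi^q,x\rangle^2\bigr)^r=\exp\Bigl(-\frac\alpha Q\sum_q\langle\xi^q,x\rangle^2+O(a^2n^4)\Bigr),\tag{7}$$
where $x=x(S)$ and $a^2n^4\le m^{-\delta/2}$.

Next,
$$\ln\frac{\Omega_{j+1}}{\Omega_j}\le K_1\frac{B-1}{2m}-\frac K2\cdot\frac{B-1}{Bm}\le-\frac{K(B-1)}{4Bm}\le-\frac{m^\delta}8 .$$
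For $B\ge2$ the last step uses $K\ge m^{1+\delta}$. For $B<2$ it uses $(B-1)/B\ge D$ and $DK\ge m^2/\ln m$. There are at most $(2m)^u$ pools, and those with $j=0$ have weight at least $\Omega_0e^{-u-1}$. Since $u\le m^{\delta/4}$, we get $P(j\ge1)\le e^{-n}$.

If $x$ has $l$ positive entries, it comes from $\binom{2u-n}{u-l}$ pools with $j=0$. These counts differ by a factor of at most $(1-1/n)^{-n}\le4$. The lemma now follows from (7). □

An instance of *exact splitting* consists of variables and quadruples of variables, with repetitions allowed. A solution assigns signs to the variables so that every quadruple sums to zero. Deciding whether a solution exists is NP-complete, by Schaefer's theorem [17].

We represent each variable $v$ by a block of coordinates of $x$, with average $z_v$. Call $x$ *correct* if $|z_v|>3/4$ for all $v$ and the signs of the $z_v$ form a solution.

The construction uses the small periodic ripple that remains when a Gaussian is summed over a lattice. The same ripple defines the smoothing parameter of Micciancio and Regev [16]. Its size is $e^{-\Theta(1/\alpha)}$, so polynomially many copies can amplify it when $\alpha$ is of order $1/\ln n$.

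**Lemma 7.** *Let $\nu$ be a sufficiently large power of $4$, and put $n=\nu^{16}$ and $\alpha=\pi^2/(8\ln\nu)$. From an instance with at most $\nu$ variables and quadruples in total, one can construct in polynomial time a distribution (6) with $Q\le n$ and with variable blocks of size $\nu^6$. If the instance has a solution, then $\mu(x\text{ is not correct})\le e^{-\nu^8/2}$.*

*Proof.* We introduce *tests* $e$, each with a linear form $\ell_e$ and an integer $p_e$.

- A variable $v$ gives a test with $\ell_e=z_v$ and $p_e=\nu^4+1$.
- A quadruple gives a test in which $\ell_e$ is the average of its four values $z_v$, and $p_e=\nu^4$.

For each test $e$ and each $r\le R=\nu^{10}$, take a fresh block of $p_e$ coordinates with sum $M_{e,r}$. Define $\beta_{e,r}$ by $\langle\beta_{e,r},x\rangle=M_{e,r}+\ell_e$. At most $n$ coordinates are used. Add zero vectors so that $(e,r)$ ranges over $[\nu]\times[R]$, and set $Q=\nu R$.

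Let $H_4$ be the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. Its tensor power $H_s$ of order $s$ has orthogonal columns and row sums $\sqrt s$. Define
$$\xi^q=\sum_{e,r}(H_\nu\otimes H_R)_{q,(e,r)}\,\beta_{e,r}.$$
On a fresh coordinate, $\xi^q$ is $\pm1$. On a coordinate of a variable block, its modulus is at most $\nu\sqrt R\,\nu^{-6}=1$. By orthogonality,
$$\mu(x)\propto\prod_{e,r}\exp\bigl(-\alpha(M_{e,r}+\ell_e)^2\bigr).$$

We sum out the fresh blocks. If $M$ is a sum of $p$ uniform signs and $j\equiv p\pmod2$, then $\Pr[M=j]$ is $1+O(j^2/p)$ times its largest value. Poisson summation gives
$$\sum_{j\equiv p\ (2)}e^{-\alpha(j+y)^2}=\frac12\sqrt{\frac\pi\alpha}\Bigl(1+2\sum_{l\ge1}\nu^{-2l^2}\cos\pi l(y+p)\Bigr).$$
Hence, for our two values of $p$ and uniformly in $|y|\le1$,
$$\ln\mathbb E\,e^{-\alpha(M+y)^2}=\text{const}+2\nu^{-2}\cos\pi(y+p)+O(\nu^{-4}\ln\nu).$$
The log-probability of a configuration of the variable blocks is therefore
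$$\text{const}+2\nu^8\sum_e\cos\pi(\ell_e+p_e)+O(\nu^7\ln\nu).$$

A solution, written with constant blocks, makes every cosine equal to $1$. An incorrect configuration has either a variable with $|z_v|\le3/4$ or a quadruple with $1/4\le|\ell_e|\le1$. In both cases some cosine is at most $\cos(\pi/4)<0.71$. There are at most $2^{\nu^7}$ configurations, so the incorrect ones have total probability at most $\exp(-0.58\nu^8+O(\nu^7\ln\nu))$. □

**Theorem 2.** *For every $\delta\in(0,1)$ there is a constant $C$ such that the following holds. Let the integer $K=K(m)$ and the rational $B=B(m)>1$ be computable in time polynomial in $m$. Suppose that $m^{1+\delta}\le K\le m^{O(1)}$ and $DK\ge Cm^2/\ln m$ for all large $m$.*

*(a) For every large $m$ there are a matrix $W\in[1,B]^{K\times N}$, with $N\le2m$, and a starting pool from which the swap chain needs $\exp(m^{\Omega(1)})$ steps to come within distance $1/4$ of $P$.*

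*(b) Unless NP = RP, no randomized polynomial-time algorithm samples within total variation distance $1/2$ of $P$ for all rational $W\in[1,B]^{K\times N}$ with $N\le2m$.*

*Proof.* If $B>m^{1-\delta/2}$, replace it by $\lfloor m^{1-\delta/2}\rfloor$. The hypothesis on $DK$ survives because $K\ge m^{1+\delta}$.

Let $\nu$ be the largest power of $4$ with $\nu^{16}\le m^{\delta/8}$. The value of $\alpha$ in Lemma 7 then lies between $1/\ln m$ and $160/(\delta\ln m)$. So Lemma 6 applies if $C=2\cdot10^5/\delta$. For a solvable instance, the two lemmas give
$$P(x(S)\text{ is not correct})\le6e^{-\nu^8/2}.\tag{8}$$

For (b), choose $m$ polynomially large, so that $\nu$ exceeds the size of the instance. If a solution exists, the sampler reveals one with probability at least $1/3$. A solution can be checked, so exact splitting is in RP.

For (a), take one variable $v$ and no quadruples. Since $\mu$ is symmetric, each of the sets $\{z_v>3/4\}$ and $\{z_v<-3/4\}$ has $P$-probability at least $1/15$. A swap changes $z_v$ by at most $2\nu^{-6}$, so the chain can leave either set only through an incorrect pool.

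Start from $P$ conditioned on the lighter of the two sets. By stationarity and (8), the pool at any given step is incorrect with probability at most $90e^{-\nu^8/2}$. For the first $e^{\nu^8/2}/450$ steps, the chain therefore stays in a set of measure at most $1/2$ with probability at least $4/5$. The same holds for some fixed starting pool. □

## 5 Predicting with an Enlarged Pool

Let $\hat L^T$ be the forecaster's total loss, let $L_*^T=\min_{|S|=m}\sum_k\min_{i\in S}L_{k,i}$ at the end of play, and let $c_\eta=\eta/(1-e^{-\eta})$. Suppose that each task has at most $\tau$ rounds.

The bound of [1] contains the term $K\ln m/\eta$, which is at least $T$ unless $\eta\tau>\ln m$. In that case Theorem 2 applies with $B=m$. So for $m^{1+\delta}\le K\le m^{O(1)}$, the mixing assumption in Theorem 4 of [1] needs superpolynomially many steps in the worst case whenever the bound is informative.

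For short tasks, Theorem 1 offers a remedy. A larger pool is easier to sample, and if the experts are duplicated, the enlargement costs little.

**Corollary 1.** *Fix $\delta\in(0,1)$ and let $K$ be sufficiently large. Suppose that $2\le m\le\sqrt K$, $m\le N\le K^{1/\delta}$ and $\eta\tau\le(1-\delta)\ln K$, and that the loss is $\lambda$-Lipschitz. There is $M=O(\sqrt{e^{\eta\tau}K\ln K})$ with the following property. Run the sampling forecaster with pools of size $M$ on $M$ copies of each expert. Then, using a number of swap steps polynomial in $K,T,\lambda$ and $\ln(1/\gamma)$, with probability at least $1-\gamma$,*
$$\hat L^T\le c_\eta L_*^T+\frac{c_\eta}\eta\Bigl(K\ln m+M\ln\frac{eN}m\Bigr)+1 .$$
*The expression in parentheses is $K\ln m+o(K)$.*

*Proof.* Put $B=e^{\eta\tau}$. Let $M$ be a sufficiently large constant times $\sqrt{BK\ln K}$, rounded up to a multiple of $m$. Then $M\le K^{1-\delta/3}$, so $M^{1+\delta/3}\le K$ and $M\ln(NM)\le K$. Hence (2) holds with $M$, $NM$ and $\delta/3$ in place of $m$, $N$ and $\delta$.

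With exact expectations in place of sample averages, the forecaster is an exponentially weighted average forecaster [1, Sections 3.2 and 5]. Its loss is at most $(c_\eta/\eta)\ln(Z_0/Z_T)$, where $Z_t=\sum_S\omega(S)$ is computed from the weights $e^{-\eta L_{k,i}}$ after $t$ rounds [2].

We have $Z_0\le(eN)^MM^K$. There are $\binom M{M/m}^m\ge m^M$ pools made of $M/m$ copies of each expert in the best set of size $m$. Each has final weight at least $(M/m)^Ke^{-\eta L_*^T}$. This proves the bound without its last term.

Now apply Theorem 1 with $\epsilon=1/(2\lambda T)$, taking $\lambda\ge1$, and average $\lceil2\lambda^2T^2\ln(2T/\gamma)\rceil$ independent records per round. By Hoeffding's inequality, with probability at least $1-\gamma$ every prediction is within $1/(\lambda T)$ of its exact value. □

## 6 Conclusion

For polynomially bounded $N$ and $K\ge m^{1+\delta}$, the swap chain is optimal in the following sense. Unless NP = RP, no polynomial-time sampler handles all weight matrices at a value of $DK$ more than a constant factor beyond the range of Theorem 1.

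Several questions remain. Where is the threshold when $K=m^{1+o(1)}$? Is approximating a single prediction hard at the same point as sampling a pool? Can the chain remain fast far beyond the worst-case threshold on random matrices, such as those in the experiments of [1]?

## A Proofs

We use two standard facts [18]. By Prékopa's theorem, marginals of log-concave functions are log-concave. By the Brascamp–Lieb inequality, a density $e^{-V}$ on a convex set with $\nabla^2V\succeq\rho I$ satisfies $\operatorname{Var}F\le\rho^{-1}\mathbb E\|\nabla F\|^2$.

The first proof uses the Gaussian representation of a positive definite interaction, as in [15]. Here the representing measure is signed, and Step 1 controls its negative part. Step 4 is the local-to-global argument of [12, 13].

*Proof (of Lemma 1).* Let $a_j$ be the columns of $A$, let $G\sim N(0,I_d)$, and put $\theta_j=\langle a_j,G\rangle$. Let $\chi(\theta)=\cos\theta$ for $|\theta|\le\pi/2$ and $\chi(\theta)=0$ otherwise. This function is log-concave. Put $Z_*=\mathbb E\prod_j\chi(\theta_j)$. Throughout, $c_0$ is sufficiently small.

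**Step 1: shifted products.** We show that for every $y\in\mathbb R^n$,
$$\mathbb E\prod_j|\cos(\theta_j-y_j)|\le2Z_*.\tag{9}$$
The function $F(y)=\mathbb E\prod_j\chi(\theta_j-y_j)$ is even and log-concave, so $\sup F=Z_*$. The left side of (9) equals $\sum_{l\in\mathbb Z^n}F(y+\pi l)$.

Let $F_j(y_1,\dots,y_j)$ be the supremum of $F$ over its remaining arguments. It suffices to prove
$$\sum_{l\in\mathbb Z}F_j(y_{<j},y_j+\pi l)\le\bigl(1+O(e^{-1/(64\alpha)})\bigr)F_{j-1}(y_{<j}),\tag{10}$$
since applying (10) for $j=n,\dots,1$ gives (9).

Fix $y_{<j}$. For $v=(y_{j+1},\dots,y_n)$, define a measure on $\mathbb R$ by
$$\rho_v(E)=\mathbb E\Bigl[1\{\theta_j\in E\}\prod_{i\ne j}\chi(\theta_i-y_i)\Bigr].$$
Let $M=\sup_v\rho_v(\mathbb R)$, which we may assume is positive, and let
$$U(s)=\sup_v\int e^{-(\theta-s)^2/(2\alpha)}\rho_v(d\theta).$$
The quadratic form $\|G\|^2/2+(\theta_j-s)^2/(2\alpha)-s^2/(4\alpha)$ in $(G,s)$ is nonnegative, because $\theta_j^2\le\alpha\|G\|^2$. It is therefore convex. Integrating over $G$ and maximizing over $v$ both preserve log-concavity, so $U(s)e^{s^2/(4\alpha)}$ is log-concave.

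It follows that $U$ has a maximizer $s_0$, and that $U(s)\le Me^{-(s-s_0)^2/(4\alpha)}$. Integrate this over $|s-s_0|\ge r$. A Gaussian centered in that region puts at least half of its mass there, so
$$\rho_v(|\theta-s_0|\ge r)\le3Me^{-r^2/(4\alpha)}\quad\text{for every }v.\tag{11}$$

Now $F_j(y_{<j},s)=\sup_v\int\chi(\theta-s)\rho_v(d\theta)$. Taking $s=s_0$ and using (11) shows that $F_{j-1}(y_{<j})\ge M/2$.

Split each integral in (10) at the interval $J=[s_0-\frac14,s_0+\frac14]$. The supports of the functions $\chi(\cdot-y_j-\pi l)$ tile the line. By (11), the parts outside $J$ contribute $O(Me^{-1/(64\alpha)})$ in total. For the parts inside $J$ there are two cases.

- If $J$ lies in one support, only one term contributes, and it is at most $F_{j-1}(y_{<j})$.
- Otherwise a common endpoint of two supports cuts $J$ into pieces of lengths $b$ and $\frac12-b$. On each piece the relevant function is at most the distance to that endpoint. The two terms total at most $M/2\le F_{j-1}(y_{<j})$.

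This proves (10).

**Step 2: the case $h=0$.** We show that for all $b$ and $v$,
$$\mathbb E_\mu\langle b,Ax\rangle^2\le(1+50\alpha)\|b\|^2,\qquad \mathbb E_\mu\langle v,x\rangle^2\le(1+50\alpha)\|v\|^2.\tag{12}$$
Let $\lambda$ be the measure with density $Z_*^{-1}\prod_j|\cos\theta_j|$ relative to the law of $G$. Shifting $G$ and using (9) gives $\int e^{\langle b,G\rangle}d\lambda\le2e^{\|b\|^2/2}$. For a unit vector $b$, it follows that
$$\lambda(|\langle b,G\rangle|\ge r)\le4e^{-r^2/2},\qquad\int\langle b,G\rangle^2d\lambda\le8,\qquad\int\langle b,G\rangle^4d\lambda\le32 .$$
Let $\Omega=\{|\theta_j|\le1\text{ for all }j\}$. Then $\lambda(\Omega^c)\le\xi:=4ne^{-1/(2\alpha)}$.

Since $\mathbb Ee^{\mathrm i\langle G,u\rangle}=e^{-\|u\|^2/2}$,
$$Z:=2^{-n}\sum_xe^{-\|Ax\|^2/2}=\mathbb E\prod_j\cos\theta_j\ge(1-\xi)Z_*\ge Z_*/2 .$$
Differentiating the same Gaussian identity twice in a unit direction $b$ gives
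$$\mathbb E_\mu\langle b,Ax\rangle^2=1-Z^{-1}\,\mathbb E\Bigl[\langle b,G\rangle^2\prod_j\cos\theta_j\Bigr]\le1+2\sqrt{32\xi}.$$
Here we used positivity on $\Omega$ and Cauchy–Schwarz on $\Omega^c$. This proves the first half of (12).

For $i\ne j$,
$$\mathbb E_\mu x_ix_j=-Z^{-1}\,\mathbb E\Bigl[\sin\theta_i\sin\theta_j\prod_{l\ne i,j}\cos\theta_l\Bigr].$$
Let $Z_*'$ be the analogue of $Z_*$ without columns $i$ and $j$. The tail bound for this smaller family holds in every direction, including $a_i$ and $a_j$. It gives
$$\mathbb E\Bigl[1_{\Omega^c}\prod_{l\ne i,j}|\cos\theta_l|\Bigr]\le\xi Z_*',\qquad Z_*\ge\cos^2(1)(1-\xi)Z_*'\ge Z_*'/4.$$
So $\Omega^c$ contributes at most $8\xi$ in modulus to $\mathbb E_\mu x_ix_j$. On $\Omega$ all the cosines are positive, and
$$-\sum_{i\ne j}v_iv_j\tan\theta_i\tan\theta_j\le\sum_jv_j^2\tan^2\theta_j\le3\sum_jv_j^2\theta_j^2 .$$
Thus $\mathbb E_\mu\langle v,x\rangle^2\le(1+48\alpha+8n\xi)\|v\|^2$, which completes (12).

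**Step 3: arbitrary $h$.** Draw $x,x'$ independently from $\mu$ and put $z=(x-x')/2$. Given $x+x'$, the vector $z$ is a sign vector on the coordinates where $x$ and $x'$ differ, with law proportional to $e^{-\|Az\|^2}$. Apply (12) to the corresponding columns of $\sqrt2A$, with $2\alpha$ in place of $\alpha$. Since $\operatorname{Cov}(x)=2\,\mathbb Ezz^\top$, we obtain
$$\operatorname{Cov}(Ax)\preceq(1+100\alpha)I,\qquad\operatorname{Var}\langle v,x\rangle\le(1+100\alpha)\sum_jv_j^2\operatorname{Var}x_j .$$

**Step 4: the variance bound.** Take $v_j=\operatorname{Cov}(f,x_j)/\operatorname{Var}x_j$. Then
$$\sum_j\operatorname{Var}\mathbb E[f\mid x_j]=\sum_jv_j^2\operatorname{Var}x_j=\operatorname{Cov}(f,\langle v,x\rangle).$$
By Step 3 and Cauchy–Schwarz, this is at most $(1+100\alpha)\operatorname{Var}f$. Hence
$$(n-1-100\alpha)\operatorname{Var}f\le\sum_j\mathbb E\operatorname{Var}(f\mid x_j).$$
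Conditioning on $x_j$ leaves a distribution of the same form. Summed over $j$, the expected conditional Dirichlet forms equal $(n-1)\mathcal E_\mu(f)$. For $n=1$ we have $\operatorname{Var}f\le\mathcal E_\mu(f)$. By induction,
$$\operatorname{Var}f\le\prod_{r=1}^{n-1}\Bigl(1-\frac{100\alpha}r\Bigr)^{-1}\mathcal E_\mu(f)\le2\mathcal E_\mu(f).\qquad\square$$

The second proof approximates $\mu$ by a mixture of the distributions in Lemma 1. Decomposing over a strongly log-concave auxiliary variable follows Bauerschmidt and Bodineau [14].

*Proof (of Lemma 2).* Put $q=1+\lceil3/\delta\rceil$.

**Step 1: a smoothed substitute for $1-u^2$.** Let $\theta=1/(16q^2)$ and $p_0(u)=1-u^2+\theta u^{2q}$. On $[-1,1]$ we have $\theta\le p_0\le1$ and $p_0''\le-7/4$. Choose a slightly larger closed symmetric interval $J$ on which $p_0>0$ and $(\ln p_0)''\le-3/2$.

For an even polynomial $p$ of degree at most $2q$, let $T_\sigma p$ be the convolution of $p1_J$ with $N(0,\sigma^2)$. As $\sigma\to0$, the function $T_\sigma p$ and each of its derivatives converge uniformly on $[-1,1]$ to those of $p$. So the linear map sending $p$ to the degree-$2q$ Taylor polynomial of $T_\sigma p$ at $0$ tends to the identity. For small $\sigma$, there is thus a polynomial $p_\sigma$ whose image is $p_0$, and $p_\sigma\to p_0$.

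Let $\phi=T_\sigma p_\sigma$. The derivatives of $\phi(u)-(1-u^2)$ of order less than $2q$ vanish at $0$. Its derivative of order $2q$ tends to $(2q)!\,\theta$ uniformly on $[-1,1]$. By Taylor's theorem, we can fix $\sigma\le1$, depending only on $q$, such that $p_\sigma>0$ and $(\ln p_\sigma)''\le-1$ on $J$, while on $[-1,1]$
$$\phi\ge\theta/2,\qquad 0\le\phi(u)-(1-u^2)\le2\theta u^{2q}.$$
In particular,
$$1-4u^{2q}\le\frac{1-u^2}{\phi(u)}\le1\qquad(|u|\le1).\tag{13}$$

**Step 2: a variance bound for the substitute.** Give $(x,y)\in\{\pm1\}^n\times J^K$ the density proportional to
$$e^{-\|y-Ax\|^2/(2\sigma^2)}\prod_kp_\sigma(y_k).$$
The marginal of $x$ is $\tilde\mu(x)\propto\prod_k\phi((Ax)_k)$. Given $y$, Lemma 1 applies to the matrix $A/\sigma$ with $\alpha=c_1/(\sigma^2\ln m)$, provided that $c_1$ is small. We may also assume that $100\alpha\le\sigma^2/2$.

The marginal density $e^{-V}$ of $y$ satisfies
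$$\nabla^2V\succeq I+\sigma^{-2}I-\sigma^{-4}\operatorname{Cov}(Ax\mid y)\succeq I/2 .$$
The function $F(y)=\mathbb E[f\mid y]$ has gradient $\sigma^{-2}\operatorname{Cov}(f,Ax\mid y)$, so $\|\nabla F\|^2\le2\sigma^{-2}\operatorname{Var}(f\mid y)$. The Brascamp–Lieb inequality, Lemma 1 and (1) now give, for every real function $f$,
$$\operatorname{Var}_{\tilde\mu}f\le(1+4\sigma^{-2})\,\mathbb E\operatorname{Var}(f\mid y)\le C_1\mathcal E_{\tilde\mu}(f),\qquad C_1=2+8\sigma^{-2}.\tag{14}$$

**Step 3: comparison with $\mu$.** Let $A_k$ be row $k$ of $A$, and let $u_k=(Ax)_k$. The function $u_k|u_k|^{l-1}$ has mean zero under $\tilde\mu$, by symmetry. Apply (14) to it, charging each edge to an endpoint where $|u_k|$ is larger. This gives
$$\mathbb E_{\tilde\mu}u_k^{2l}\le4C_1l^2\|A_k\|^2\,\mathbb E_{\tilde\mu}u_k^{2l-2}.$$
Since $\sum_k\|A_k\|^2\le m$,
$$\zeta:=4\sum_k\mathbb E_{\tilde\mu}u_k^{2q}=O\Bigl(\sum_k\|A_k\|^{2q}\Bigr)=O\bigl(m^{1-\delta(q-1)}\bigr)=O(m^{-2}).$$

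By (13), $\mu$ is proportional to $\tilde\mu$ times a function with values in $[0,1]$ and with $\tilde\mu$-mean at least $1-\zeta$. The two distributions are therefore within total variation distance $\zeta$. For $f$ with values in $[0,1]$, this implies
$$\operatorname{Var}_\mu f\le\operatorname{Var}_{\tilde\mu}f+\zeta,\qquad\mathcal E_{\tilde\mu}(f)\le\mathcal E_\mu(f)+n\zeta .$$
Together with (14), these prove the lemma, since $(1+C_1m)\zeta\le0.01$ for large $m$. □
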